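# The Squared Euclidean Maximum-Cut Problem without Noise: How Fast Is the Best Pivot Rule?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Etscheid and Röglin proved that the local search algorithm FLIP has polynomial smoothed running time for the Maximum-Cut Problem with squared Euclidean distances in any constant dimension $d$. Their model combines a random input with an adversarial pivot rule. We ask whether a good pivot rule can replace the noise, and we show that it can. On every set of $n$ points in $\mathbb R^d$, FLIP makes $O(n^{d+4})$ steps if it always chooses a best improvement, and $O(n^{d+6})$ steps in expectation if it chooses a random one. The exponents are optimal up to an additive constant, because there are instances on which every pivot rule needs $\Omega(n^{d-1})$ steps. With neither noise nor a good pivot rule, FLIP can make $2^{\Omega(n)}$ steps even on the line.

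## 1 Introduction

In the squared Euclidean Maximum-Cut Problem, which is equivalent to min-sum 2-clustering, a set $X\subseteq\mathbb R^d$ of $n$ points has to be split into two sides. The goal is to maximize the sum of $\|x-y\|^2$ over all separated pairs. The FLIP algorithm repeatedly moves a single point to the other side, provided that this strictly increases the sum. A *pivot rule* decides which point moves if there is a choice.

Etscheid and Röglin [4] perturb the points by Gaussian noise of standard deviation $\sigma$. They bound the expected length of the longest improving sequence by $2^{O(d^2)}n^{O(d)}\sigma^{-9}$, and they point out that no sub-exponential bound is known without noise. The longest sequence, however, describes the worst possible pivot rule, and an implementation is free to use a better one. This suggests the following question.

*How many steps does FLIP need on unperturbed points in $\mathbb R^d$ under the best pivot rule?*

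The answer is $n^{d\pm O(1)}$, and two standard rules achieve it. The *best-improvement rule* chooses a step that increases the cut the most, breaking ties arbitrarily. The *random rule* chooses uniformly among all improving steps.

**Theorem 1.** *For every set of $n$ points in $\mathbb R^d$ and every initial cut, FLIP makes $O(n^{d+4})$ steps under the best-improvement rule and $O(n^{d+6})$ steps in expectation under the random rule. The hidden constants are absolute.*

The bounds do not depend on the coordinates, and general position is not required. The next theorem shows that no rule is much faster, even if it knows the whole transition graph.

**Theorem 2.** *For all integers $d\ge2$ and $K\ge1$, there are $n=6(d-1)K+2$ points in $\mathbb R^d$ and an initial cut from which every improving sequence to a local optimum has at least $6K^{d-1}$ steps. For constant $d$, this is $\Omega(n^{d-1})$.*

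Finally, there is no dimension in which Theorem 1 extends to all pivot rules.

**Theorem 3.** *For every $k\ge1$, there are $n=8k+2$ points on the line that admit an improving sequence of at least $2^{n/8}$ steps. In the plane, the same holds for points whose coordinates have $O(n)$ bits.*

### 1.1 Related Work

On general graphs, finding a locally optimal cut is PLS-complete [11], and FLIP can need $2^{\Omega(n)}$ steps under every pivot rule (see [9]). On complete graphs with independently perturbed weights, its smoothed running time is polynomial [1].

The closest worst-case result is due to Manthey, Morawietz, van Rhijn, and Sommer [7]. They prove PLS-completeness for squared Euclidean distances and obtain cuts that are exponentially far from all local optima. The dimension of their instances is unbounded, and Theorem 1 shows that such cuts cannot exist in constant dimension. As reported in [7], Etscheid's thesis [3] contains the improved smoothed bound $2^{O(d)}\mathrm{poly}(n,1/\sigma)$. It also contains an exponentially long sequence in the plane, for a graph from which some edges are omitted. Theorem 3 uses all edges and only one dimension. We are not aware of an earlier sub-exponential worst-case bound for any pivot rule in constant dimension.

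Schulman [12] computes an optimal cut in time $O(n^{d+1})$, using that its sides are separated by a sphere. Similarly, the count of Voronoi partitions by Inaba, Katoh, and Imai [6] bounds the number of iterations of the $k$-means method. Such counts do not apply to FLIP directly, because the cuts it visits need not be separated.

We borrow several ideas. Looking at two consecutive steps comes from [4]. Obtaining a strongly polynomial bound by counting scales is familiar from, e.g., Radzik's analysis of Newton's method [10]. The function behind Theorem 2 is inspired by Nesterov's Chebyshev–Rosenbrock functions (see [5]). Chains of gadgets that reset each other, as in Theorem 3, were used for $k$-means with $\Theta(n)$ clusters by Vattani [13] and by Manthey and van Rhijn [8].

## 2 Outline of the Analysis

A smoothed analysis shows that tiny improvements are unlikely. Without noise they can occur, so we show instead that they can be forced only near a few values of the objective function.

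Suppose that a point $z$ moves and that no improvement larger than $g$ is available directly before or directly after this step. The step changes the incentive of any other point $x$ by exactly $2\|x-z\|^2$. Hence, a point far from $z$ cannot be almost indifferent at both times. It follows that a single sphere determines the sides of all points at distance more than $\sqrt g$ from $z$. The other points can be arranged in exponentially many ways, but they affect the weight only by $O(n^2g)$ (Section 4).

The best-improvement rule therefore gains at least $g$ in two steps while the weight is within $O(n^2g)$ of one of $O(n^{d+1})$ special values. For each special value and each scale, this can happen only $O(n^2)$ times. We then show that only $O(n)$ scales have to be considered (Section 5).

For Theorem 2, we define a function on a $(d-1)$-dimensional grid such that one sweep of any coordinate but the last forces $K$ sweeps of the next. We simulate it with one dimension per coordinate and one dimension for linear correction terms (Section 6). For Theorem 3, we nest groups of points around the origin so that each group resets the next one twice (Section 7).

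## 3 Preliminaries and Notation

We allow $X$ to be a multiset. Our lower bounds rest on finitely many strict inequalities, so their points can be made distinct by a sufficiently small perturbation.

A *configuration* is a vector $s\in\{-1,1\}^X$, and $F(s)$ is the weight of its cut. Let
$$w(x,y):=\|x-y\|^2\qquad\text{and}\qquad f_s(x):=\sum_{y\in X}s_y\,w(x,y).$$
Moving $x$ changes the weight by $\Delta_x(s):=s_xf_s(x)$. We write $\gamma(s):=\max_{x\in X}\Delta_x(s)$. Expanding $F(s)=\frac14\sum_{x,y}(1-s_xs_y)w(x,y)$ gives
$$F(s)=\text{const}+\frac12\Big\|\sum_x s_xx\Big\|^2-\frac12\Big(\sum_x s_x\Big)\Big(\sum_x s_x\|x\|^2\Big).\tag{1}$$

A configuration $r$ is *spherical* if there is a function $h(x)=a\|x\|^2+b\cdot x+c$ with $r_xh(x)<0$ for all $x\in X$. Let $R$ be the number of spherical configurations.

**Lemma 4.** $R\le 2n^{d+1}$.

*Proof.* The complement of $n$ hyperplanes through the origin of $\mathbb R^D$ has at most $2\sum_{i=0}^{D-1}\binom{n-1}{i}\le 2n^{D-1}$ cells [2]. Apply this to the hyperplanes $h(x)=0$, $x\in X$, in the space $\mathbb R^{d+2}$ of coefficients $(a,b,c)$. □

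The *scale* of a number $\rho>0$ is the integer $\ell$ with $4^\ell<\rho\le4^{\ell+1}$. The following fact is folklore.

**Lemma 5.** *The positive numbers among $w(x,y)$, $x,y\in X$, have at most $2n-2$ different scales.*

*Proof.* Let $c_\ell\in\{1,\dots,n\}$ be the least number of parts in a partition of $X$ into sets of diameter at most $2^\ell$. It is non-increasing in $\ell$. If $w(x,y)$ has scale $\ell$, then $x$ and $y$ lie in different parts of such a partition. The union of these two parts has diameter at most $2^\ell+2^{\ell+1}+2^\ell=2^{\ell+2}$, so $c_{\ell+2}<c_\ell$. This is possible for at most $n-1$ even and $n-1$ odd values of $\ell$. □

## 4 Structure of a Double Movement

A *double movement* consists of two consecutive improving steps $s\to s'\to s''$. In this section we fix one. Let $z$ be the point that moves first, and let $g:=\max\{\gamma(s),\gamma(s')\}>0$.

**Lemma 6.** *There is a spherical configuration $r$ such that every $x\in X$ with $r_x\ne s_x$ satisfies $w(x,z)\le g$ and $|f_s(x)|\le g$.*

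*Proof.* Let $h(x):=\sum_{y\in X\setminus\{z\}}s_yw(x,y)$. For $x\ne z$ we have
$$\Delta_x(s)=s_xh(x)+s_xs_zw(x,z),\qquad \Delta_x(s')=s_xh(x)-s_xs_zw(x,z).$$
Both numbers are at most $g$, so
$$s_xh(x)+w(x,z)\le g.\tag{2}$$
This also holds for $x=z$, where the left-hand side equals $\Delta_z(s)$.

Set $r_x:=1$ if $h(x)<0$ and $r_x:=-1$ otherwise. For small $\varepsilon>0$, the function $h+\varepsilon$ shows that $r$ is spherical. If $r_x\ne s_x$, then $s_xh(x)=|h(x)|$, and (2) becomes $|h(x)|+w(x,z)\le g$. Both claims follow because $f_s(x)=h(x)+s_zw(x,z)$. □

**Definition 7.** *The configuration $r$ constructed in Lemma 6 is the* anchor *of the double movement. With $U:=\{x\in X: r_x\neq s_x\}$, the* defect *of the double movement is*
$$\rho:=\max\Big\{\max_{x,y\in U}w(x,y),\ \max_{x\in U}\frac{|\Delta_x(r)|}{2n}\Big\},$$
*where $\rho:=0$ if $U=\emptyset$.*

We use $\rho$ in place of $g$ because it can take only few values once the anchor is fixed.

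**Lemma 8.** *We have $\rho\le4g$ and $|F(s)-F(r)|\le3n^2\rho$.*

*Proof.* All points of $U$ are within distance $\sqrt g$ of $z$, so $w(x,y)\le4g$ for $x,y\in U$. For $x\in U$, this yields
$$|\Delta_x(r)|=|f_r(x)|\le|f_s(x)|+2\sum_{y\in U}w(x,y)\le g+8(n-1)g\le8ng.$$
Hence, $\rho\le4g$. The cuts $r$ and $s$ differ exactly in the edges between $U$ and $X\setminus U$. Therefore
$$F(s)-F(r)=\sum_{x\in U,\,y\notin U}r_xr_yw(x,y)=\sum_{x\in U}\Delta_x(r)-\sum_{x,y\in U}r_xr_yw(x,y).$$
The last two sums have absolute value at most $2n^2\rho$ and $n^2\rho$, respectively. □

## 5 Bounding the Number of Steps

We call a double movement *greedy* if both of its steps are best improvements. The next lemma makes no assumption about the other steps of the sequence.

**Lemma 9.** *In any improving sequence, a family of greedy double movements without common steps has at most $288n^3R$ members.*

*Proof.* Fix a spherical configuration $r$ and consider the members with anchor $r$. At most one has defect zero, because by Lemma 8 such a member starts at weight $F(r)$.

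A positive defect is either a squared distance or one of the $n$ numbers $|\Delta_x(r)|/(2n)$. By Lemma 5, the positive defects have at most $3n-2$ scales. Fix one such scale $\ell$. By Lemma 8, every member whose defect has scale $\ell$ starts at a weight in the interval
$$\big[F(r)-12n^24^\ell,\ F(r)+12n^24^\ell\big].$$
Since it is greedy, it increases the weight by $\gamma(s)+\gamma(s')\ge g\ge\rho/4>4^{\ell}/4$. The weight never decreases, so the starting weights of these members are more than $4^\ell/4$ apart. Thus there are at most $96n^2+1$ of them.

Altogether, at most $1+(3n-2)(96n^2+1)\le288n^3$ members have anchor $r$. □

*Proof (Theorem 1).* Let $T$ be the number of steps. Under the best-improvement rule, the run contains $\lfloor T/2\rfloor$ greedy double movements without common steps. Lemmas 4 and 9 give $T\le576n^3R+1=O(n^{d+4})$.

Now consider the random rule. For $i\ge0$, let $\mathcal A_i$ be the event $T>2i$. Let $\mathcal B_i\subseteq\mathcal A_i$ be the event that step $2i+1$ is a best improvement and that step $2i+2$ is also a best improvement or does not exist. Whatever the history, a step is a best improvement with probability at least $1/n$. Hence, $\Pr[\mathcal B_i]\ge\Pr[\mathcal A_i]/n^2$. By Lemma 9, at most $288n^3R+1$ of the events $\mathcal B_i$ occur in any run. We obtain
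$$\mathbf E[T]\le2\sum_i\Pr[\mathcal A_i]\le2n^2\sum_i\Pr[\mathcal B_i]\le2n^2(288n^3R+1)=O(n^{d+6}).\qquad\square$$

## 6 A Lower Bound for All Pivot Rules

Let $k:=d-1$ and $q:=3K$. Let $\varphi$ be the 6-periodic function on the integers with
$$(\varphi(0),\dots,\varphi(5))=(-2,-1,1,2,1,-1).$$
Let $\chi(i):=1$ if $3\mid i$ and $\chi(i):=0$ otherwise. With $\lambda_j:=(2q)^{k-j}$ and $\mu_j:=\lambda_j+\lambda_{j+1}(q-1)/2$, we define for $p\in\{0,\dots,q\}^k$
$$H(p):=\lambda_1p_1+\sum_{j=1}^{k-1}\Big(\lambda_{j+1}\,\varphi(p_j)\,\big(p_{j+1}-\tfrac q2\big)-\mu_j\,\chi(p_j)\Big).\tag{3}$$
A *grid step* changes one coordinate by $\pm1$ and stays in the grid.

The *target* of coordinate 1 is $q$. The target of coordinate $j>1$ is $q$ if $\varphi(p_{j-1})>0$ and $0$ otherwise. Let $\delta_j$ be the distance of $p_j$ from its target. We call $p$ *regular* if, for all $j<k$, $3\mid p_j$ implies $\delta_{j+1}=0$. The origin is regular. A grid step in coordinate $j$ is *premature* if $j<k$, the step makes $p_j$ a multiple of 3, and $\delta_{j+1}>0$.

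**Lemma 10.** *Consider a grid step from a regular point. If it goes towards the target and is not premature, then it strictly increases $H$ and leads to a regular point. Otherwise it strictly decreases $H$.*

*Proof.* Let the step be in coordinate $j$. It changes $H$ by $A+B$. Here $A$ is the change of summand $j-1$ in (3), or of $\lambda_1p_1$ if $j=1$. The term $B$ is the change of summand $j$, and $B=0$ if $j=k$.

If the step goes away from the target, then $A\le-\lambda_j$. If it goes towards the target, then $\delta_j>0$. For $j>1$, regularity then gives $3\nmid p_{j-1}$ and thus $|\varphi(p_{j-1})|=1$. So $A=\lambda_j$ for every step towards the target.

For $j<k$ there are three cases.

- The step enters a multiple of 3. Then $\varphi(p_j)$ keeps its sign and grows by one in absolute value. Hence,
$$B=\lambda_{j+1}\big(\tfrac q2-\delta_{j+1}\big)-\mu_j=-\lambda_j+\lambda_{j+1}\big(\tfrac12-\delta_{j+1}\big).$$
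- The step leaves a multiple of 3. Then $\delta_{j+1}=0$ by regularity, and $B=\lambda_j-\lambda_{j+1}/2$.
- Otherwise $\varphi(p_j)$ changes by $\pm2$ and $\chi(p_j)$ stays zero, so $|B|\le q\lambda_{j+1}=\lambda_j/2$.

Thus $B<-\lambda_j$ for premature steps and $|B|<\lambda_j$ for all others. This determines the sign of $A+B$ as claimed.

An increasing step can affect the regularity condition only for the indices $j-1$ and $j$. For $j-1$ the condition is void because $3\nmid p_{j-1}$. For $j$ it holds because the step is not premature and entering a multiple of 3 does not change the target of coordinate $j+1$. □

**Lemma 11.** *Every sequence of increasing grid steps from the origin to a local maximum of $H$ has length at least $3K^k$.*

*Proof.* By Lemma 10, all visited points are regular. If some $\delta_j$ is positive, then the largest such $j$ admits an increasing step. Hence, the sequence ends with $p_1=q$.

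A *sweep* of coordinate $j$ is a time interval in which $p_j$ travels from $0$ to $q$ or from $q$ to $0$. In a sweep of coordinate $j<k$, consider the first visits to the $K+1$ multiples of 3. At these times $\varphi(p_j)$ alternates in sign, so by regularity $p_{j+1}$ alternates between $0$ and $q$. The sweep therefore contains $K$ sweeps of coordinate $j+1$ without common steps. Since coordinate 1 makes a sweep, coordinate $k$ makes $K^{k-1}$ sweeps, each with at least $3K$ steps. □

Next we encode the grid by cuts. We use a set $Y$ of $2kq$ points $u_{ji},v_{ji}$ with $1\le j\le k$ and $1\le i\le q$, whose positions are chosen later. A configuration of $Y$ is described by $y\in\{0,1\}^Y$. Here $y(u_{ji})=1$ means that $u_{ji}$ is on side $+1$, and $y(v_{ji})=1$ means that $v_{ji}$ is on side $-1$. Let
$$y_{ji}:=y(u_{ji})+y(v_{ji}),\quad a_j:=\sum_iy(u_{ji}),\quad b_j:=\sum_iy(v_{ji}),\quad t_j:=a_j-b_j,\quad t:=\sum_jt_j,$$
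and define the penalty
$$P(y):=2t(t-1)+2\sum_jt_j(t_j-1)+4\sum_j\Big(\sum_i(2i-1)y_{ji}-a_j^2-b_j^2\Big).$$
We call $y$ *legal* if $P(y)=0$. For $\psi\in\{\varphi,\chi\}$, let
$$\psi_j(y):=\psi(0)+\frac12\sum_i\big(\psi(i)-\psi(i-1)\big)y_{ji}.$$
Let $\tilde H(y)$ be obtained from (3) by substituting $\varphi_j(y)$ for $\varphi(p_j)$, $\chi_j(y)$ for $\chi(p_j)$, and $(a_j+b_j)/2$ for all remaining occurrences of $p_j$. We denote the unit vectors by $e_j$.

**Lemma 12.** *The penalty is a non-negative integer. Under single flips, the legal configurations form the grid $\{0,\dots,q\}^k$ with every edge subdivided once. The function $\tilde H$ equals $H$ at grid points. At a subdivision point, it equals the average of $H$ over the two ends of the edge.*

*Proof.* A sum of $m$ distinct positive odd numbers is at least $m^2$, with equality only for the first $m$ of them. So all terms of $P$ are non-negative integers, and $y$ is legal if and only if two conditions hold.

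- For each $j$, the ones of $y$ are exactly at $u_{j1},\dots,u_{ja_j}$ and $v_{j1},\dots,v_{jb_j}$.
- Either $a=b$, or $a=b+e_j$ for some $j$.

We identify a legal configuration with the point $(a+b)/2$. Two legal configurations differ by one flip exactly if one is a grid point and the other is the midpoint of an incident edge.

For legal $y$, the sums defining $\psi_j$ telescope to $\psi_j(y)=(\psi(a_j)+\psi(b_j))/2$. The vectors $a$ and $b$ differ in at most one coordinate, and no product in (3) has two factors that depend on the same coordinate. Hence, $\tilde H(y)=(H(a)+H(b))/2$. □

*Proof (Theorem 2).* Hidden constants in this proof may depend on $k$ and $K$. For a small $\eta>0$, we first place $Y$ in $\mathbb R^k$ by
$$u_{ji}:=e_j+\eta\lambda_{j+1}\big(\varphi(i)-\varphi(i-1)\big)e_{j+1}\quad(j<k),\qquad u_{ki}:=e_k,\qquad v_{ji}:=-u_{ji}.$$
All squared norms are $1+O(\eta^2)$, and $\sum_{x\in Y}s_x=2t$. Moreover, $\sum_{x\in Y}s_xx=2\sum_{j,i}(y_{ji}-1)u_{ji}$. Coordinate $j$ of this vector is
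$$2(a_j+b_j-q)+\eta\lambda_j\big(4\varphi_{j-1}(y)-2\varphi(0)-2\varphi(q)\big),$$
where the second term is absent for $j=1$. By (1), the weight of the cut on $Y$ is, up to an affine function of $y$,
$$2\sum_j(a_j+b_j)^2-2t^2+16\eta\tilde H(y)+O(\eta^2).$$
Since $2(a_j+b_j)^2=4a_j^2+4b_j^2-2t_j^2$, the first two terms equal $-P(y)$ up to an affine function. Hence, there are numbers $\beta_x$, depending on $\eta$, such that the weight of the cut on $Y$ is
$$\text{const}-P(y)+16\eta\tilde H(y)-\sum_{x\in Y}\beta_xs_x+O(\eta^2).$$

We use the last dimension to cancel the linear terms. For a large $M$, replace each $x\in Y$ by $\hat x:=(x,\beta_x/(2M))\in\mathbb R^d$. Add the two *poles* $Me_d$ on side $+1$ and $-Me_d$ on side $-1$. There are now $2kq+2=6(d-1)K+2$ points. The edge from $\hat x$ to the pole on the opposite side has weight
$$\|\hat x+s_xMe_d\|^2=\|\hat x\|^2+M^2+\beta_xs_x,$$
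and the weights within $Y$ change by $O_\eta(M^{-2})$. As long as the poles do not move, we therefore have
$$F=\text{const}-P(y)+16\eta\tilde H(y)+O(\eta^2)+O_\eta(M^{-2}).$$
Moving a pole changes the weight by $(\pm2t-4)M^2+O_\eta(1)$, and $t\in\{0,1\}$ if $y$ is legal.

Choose first $\eta$ sufficiently small and then $M$ sufficiently large. Then the following holds in every legal configuration.

- Moving a pole strictly decreases $F$.
- A flip to an illegal configuration strictly decreases $F$.
- If a flip to a legal configuration changes $\tilde H$, then it strictly changes $F$ in the same direction.

Start at $y=0$, which represents the origin. By Lemmas 10 and 12, the improving flips at a regular grid point lead exactly to the midpoints of the increasing grid steps. At such a midpoint, the only improving flip completes the grid step. Thus FLIP follows increasing grid steps until it reaches a local maximum of $H$, and it spends two flips on each. Lemma 11 gives at least $6K^{d-1}$ steps. □

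## 7 Exponentially Long Sequences

Let $\xi_1,\dots,\xi_k>0$ and $\zeta_1,\dots,\zeta_k\ge0$ be such that the numbers $N_j:=\xi_j^2+\zeta_j^2$ satisfy
$$256N_j\le\xi_j\quad(j\le k)\qquad\text{and}\qquad 8\xi_{j+1}\le N_j\quad(j<k).\tag{4}$$
These conditions imply $\xi_1\le1/256$, $\xi_{j+1}\le\xi_j/2048$, and $N_{j+1}\le N_j/2048$.

*Level* $j$ consists of four copies of $z_j^+:=(\xi_j,\zeta_j)$ and four copies of $z_j^-:=(-\xi_j,\zeta_j)$. We add the point $(-\frac14,0)$ on side $+1$ and the point $(\frac14,0)$ on side $-1$. These two points will not move, and together they contribute exactly the first coordinate $x_1$ to $f_s(x)$. Let $m_j$ be the sum of the signs $s_x$ over level $j$.

**Lemma 13.** *Assume that $m_i=0$ for all $i\notin\{j,j+1\}$.*

*(a) We have $f_s(z_j^+)>0>f_s(z_j^-)$.*

*(b) If $j<k$ and $m_j=\pm2$, then $f_s(z_{j+1}^+)$ and $f_s(z_{j+1}^-)$ both have the sign of $m_j$.*

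*Proof.* Let $D_i(x):=\big(w(x,z_i^+)+w(x,z_i^-)\big)/2$. Then $w(x,z_i^\pm)=D_i(x)\mp2\xi_ix_1$, and hence
$$f_s(x)=\theta x_1+\sum_im_iD_i(x)\qquad\text{with}\qquad|\theta-1|\le16\sum_i\xi_i\le\frac12.$$

For $x=z_j^\pm$, we have $|\theta x_1|\ge\xi_j/2\ge128N_j$. The sum has at most two non-zero terms, each of absolute value at most $8\cdot4N_j$. This proves (a).

For $x=z_{j+1}^\pm$, we have $|m_jD_j(x)|\ge2\big(\sqrt{N_j}-\sqrt{N_{j+1}}\big)^2\ge N_j$. The other terms have total absolute value at most $\frac32\xi_{j+1}+32N_{j+1}\le2\xi_{j+1}\le N_j/4$. This proves (b). □

Level $j$ is *charged* if all copies of $z_j^+$ are on side $+1$ and all copies of $z_j^-$ are on side $-1$. It is *discharged* if all eight signs are the opposite. In both cases $m_j=0$.

**Lemma 14.** *Assume that $m_i=0$ for all $i<j$, that level $j$ is charged, and that all later levels are discharged. Then there is an improving sequence of at least $2^{k-j+3}$ steps that moves only points of the levels $j,\dots,k$ and leaves all these levels discharged.*

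*Proof.* We use downward induction on $j$. For $j=k$, we move the eight points of level $k$ one by one. These steps are improving by Lemma 13(a). For $j<k$, we perform the following round twice.

1. Move one copy of $z_j^+$ to side $-1$. Now $m_j=-2$.
2. Move the four copies of $z_{j+1}^+$ to side $+1$.
3. Move two copies of $z_j^-$ to side $+1$. Now $m_j=2$.
4. Move the four copies of $z_{j+1}^-$ to side $-1$. Now level $j+1$ is charged.
5. Move one copy of $z_j^+$ to side $-1$. Now $m_j=0$.
6. Apply the induction hypothesis to level $j+1$.

The steps in items 1, 3, and 5 are improving by Lemma 13(a), and those in items 2 and 4 by Lemma 13(b). Each round uses two copies of $z_j^+$ and two copies of $z_j^-$, so level $j$ is discharged after two rounds. The sequence for level $j+1$ has been executed twice. □

*Proof (Theorem 3).* Start with level 1 charged and all other levels discharged. Lemma 14 yields at least $2^{k+2}\ge2^{n/8}$ steps. It remains to satisfy (4).

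On the line, take $\zeta_j:=0$, $\xi_1:=2^{-8}$, and $\xi_{j+1}:=\xi_j^2/8$.

In the plane, take $\zeta_j:=2^{-6j-3}$ and $\xi_j:=2^{3-12j}\le\zeta_j$. Then $256N_j\le512\zeta_j^2=\xi_j$ and $8\xi_{j+1}=\zeta_j^2\le N_j$. All coordinates are multiples of $2^{-12k}$, so every improvement is at least $2^{-24k}$. The copies can therefore be made distinct with $O(n)$ bits per coordinate. □

## 8 Concluding Remarks

In constant dimension, either a random input or a random pivot rule makes FLIP polynomial. If the pivot rule is adversarial, then the dependence on the noise in [4] cannot be made polylogarithmic. Indeed, the planar sequence of Section 7 survives noise with $\sigma=2^{-Cn}$ with probability at least $1/2$ if $C$ is a large constant. So the smoothed number of steps is not bounded by any polynomial in $n$ and $\log(1/\sigma)$.

Sections 4 and 5 use only that $\sqrt w$ satisfies the triangle inequality and that there are few anchors. If the weight matrix has rank $D$, then the functions $h+\varepsilon$ from Lemma 6 lie in a space of dimension at most $D+1$, which leaves at most $2n^D$ anchors. Hence, the best-improvement rule makes $O(n^{D+3})$ steps whenever the weights form a metric or a squared metric of rank $D$.

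Some questions remain open. The optimal exponent lies between $d-1$ and $d+4$, and we do not know its exact value. Our instance on the line needs exponentially many bits, and we do not know whether this is necessary. Finally, Theorem 1 does not cover the rule that scans the points in a fixed cyclic order, because that rule need not make any greedy double movement.
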